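# Auditing Fairness without Finding the Model: Fundamental Complexity and an Unbounded Gap with Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed models get updated, so a fairness audit has to speak about a whole class of possible updates. It can do so in two ways: (i) *by reporting how unfair the models of the class can be*, or (ii) *by exhibiting a model with a prescribed fairness value*. The second task is a learning problem. Ajarra and Basu (2026a) asked which complexity measure governs such audits, and whether auditing can remain feasible when learning is not.

We show that it can, with no assumption on the distribution. We construct a class of binary classifiers on a countable domain whose worst statistical parity can be estimated to accuracy $\epsilon$ from $\tilde O(1/\epsilon^2)$ samples, nearly the cost of auditing one model. Yet no sample size suffices to find a model of disparity $0.01$ when one of disparity $1$ exists. The same construction gives an unbounded gap between estimating the optimal error and improper learning in multiclass classification.

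With $p$ binary features, we prove that an $n$-sample estimator always yields an $O(n^2p/\epsilon^2)$-sample learner, and that a power of $p$ is necessary. Finally, we characterize each task by a dimension. The characterization applies to statistical parity, prediction error and robust risk alike.

## 1 Introduction

Regulators increasingly require audits of automated decisions, and the audited models rarely stay fixed. An owner may retrain a model or change its architecture soon after the audit. Yan and Zhang (2022) handle this by binding the owner to the answers given during the audit, which protects little when the class is expressive (Godinot et al. 2024). Ajarra and Basu (2026a) instead let the owner declare a *strategic class* $\mathcal F$ of future models. Their auditor reports a fairness value together with a model of $\mathcal F$ that attains it.

These two outputs serve different purposes. To certify that every admissible update is fair, or that a property-preserving update exists, a number is enough. To hand over an update, the auditor must learn one. We call these tasks *value auditing* and *witness auditing*. The two questions of Ajarra and Basu then take the following form.

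> **Q1:** *Which parameter of $\mathcal F$ determines the sample complexity of each task?*

For prediction error with binary labels, both answers are the VC dimension, up to a logarithmic factor. This suggests that a distribution-free auditor must in effect learn.

> **Q2:** *Can a class be so rich that finding a good model is impossible, while its value can still be audited under every distribution?*

### 1.1 Related Work: Estimating versus Learning

Kearns et al. (2018) showed that auditing over a class of subgroups is computationally equivalent to weak agnostic learning. Ajarra and Basu (2026a) study sample complexity through an SP dimension, which they tie to the VC dimension. Their later work (2026b) treats active audits of a single model. None of their bounds is used here.

The comparison of testing with learning goes back to Goldreich, Goldwasser and Ron (1998). Large savings are known under distributional assumptions (Kong and Valiant 2018), especially with queries (De, Mossel and Neeman 2021). For distribution-free samples with binary labels, estimating the optimal error saves at most a logarithmic factor (Blais, Ferreira Pinto and Harms 2021; see also Chen et al. 2026).

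Witness auditing is learning in Vapnik's general setting (Shalev-Shwartz et al. 2010). The closest separation we know follows from Ben-David et al. (2019). For the finite subsets of a set of cardinality at least $\aleph_\omega$, the optimal value under discrete distributions is trivially $1$, but a good subset cannot be learned. That example disappears on countable domains, and also when the class is closed under pointwise limits. Fish and Reyzin (2020) obtain related set-theoretic obstructions for matching a class proportion. Our separation already occurs along a sequence of finite classes.

Our construction takes from Januszkiewicz and Świątkowski (2003) the idea of using groups with retractions to build coset complexes without empty squares. Brukhim et al. (2022) brought those complexes to learning theory, to separate the Natarajan and DS dimensions.

### 1.2 Contributions

1. **An unbounded gap.** We answer Q2 affirmatively, for statistical parity (Theorem 4) and for multiclass prediction error (Theorem 5). This is our main result.

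2. **The price of a witness.** On a finite domain, any value auditor can be converted into a witness auditor at a cost linear in the number of features (Theorem 6). A polynomial dependence on this number is necessary (Theorem 7).

3. **Two dimensions.** We answer Q1 with the *grid* and *pseudo-grid* dimensions (Theorem 2). This also gives a form of the robust risk characterization conjectured by Ajarra and Basu.

4. **An explicit construction.** We give a short, self-contained construction of square-free coset complexes in every dimension, of triply exponential size.

## 2 Preliminaries

Let $\mathcal Z$ be a countable set of records and $\mathcal D$ an unknown distribution on it. We identify each model with a score $f:\mathcal Z\to[0,1]$. The audited property is $\mu(f,\mathcal D)=\mathbb E_{z\sim\mathcal D}f(z)$. The strategic class $\mathcal F$ is nonempty and closed under pointwise limits, as every finite class is. A *mixture* is a random member of $\mathcal F$, identified with its mean score. The *value* of the class is
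$$v(\mathcal D)=\max_{f\in\mathcal F}\mu(f,\mathcal D).$$
It is convex in $\mathcal D$ and $1$-Lipschitz in total variation. Minima are handled by the class $1-\mathcal F$.

**Statistical parity.** Let $\mathcal D_0,\mathcal D_1$ be the input distributions on protected groups $\mathcal X_0,\mathcal X_1$. For a possibly randomized classifier $h$ with values in $[0,1]$, put
$$\mathrm{SP}(h)=|\mathbb E_{\mathcal D_0}h-\mathbb E_{\mathcal D_1}h|.$$
A record is a pair $(x,x')\in\mathcal X_0\times\mathcal X_1$, and the score $(1+h(x)-h(x'))/2$ encodes the signed disparity. Allowing dependent pairs costs at most a factor $2$ in samples, since we can take $x$ from one record and $x'$ from the next.

**Expected risk.** A record is a labeled point $(x,y)$, with score $\mathbf 1_{h(x)\ne y}$.

**Robust risk.** Given perturbation sets $\mathcal U(x)$, the score of $(x,y)$ is $\sup_{x'\in\mathcal U(x)}\mathbf 1_{h(x')\ne y}$.

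We write $\hat{\mathcal D}_n$ for the empirical distribution of $n$ independent records. Throughout, $\epsilon\in(0,1/2]$.

## 3 Auditing with and without Witnesses

**Definition 1 (Value auditor).** An $\epsilon$-value auditor maps a sample $S\sim\mathcal D^n$ to $\hat v\in[0,1]$ with $\mathbb E|\hat v-v(\mathcal D)|\le\epsilon$ for every $\mathcal D$. The least possible $n\ge1$ is $n(\epsilon)$.

**Definition 2 (Witness auditor).** An $\epsilon$-witness auditor maps $S\sim\mathcal D^m$ to a possibly random $\hat f\in\mathcal F$ with $\mathbb E\,\mu(\hat f,\mathcal D)\ge v(\mathcal D)-\epsilon$ for every $\mathcal D$. The least possible $m\ge0$ is $m(\epsilon)$.

Evaluating a witness on fresh records gives $n(2\epsilon)\le m(\epsilon)+\lceil\epsilon^{-2}\rceil$. The value auditors in our theorems all use the empirical property optimization (EPO) oracle of Ajarra and Basu, and discard the model it returns.

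> **Algorithm 1 (EPO value auditor).**
> *Input:* records $z_1,\dots,z_n$ and the class $\mathcal F$.
> *Output:* $v(\hat{\mathcal D}_n)=\max_{f\in\mathcal F}\frac1n\sum_i f(z_i)$.

**Property-preserving updates.** Let $t\in[0,1]$ be the property value of the pre-audit model, and put $\mathrm{OPT}_t=\min_{f\in\mathcal F}|\mu(f,\mathcal D)-t|$. We call $\mathcal F$ *weakly auditable with mixtures* if, for each $\epsilon$, some finite sample size suffices to output a mixture $\hat f$ with
$$\mathbb E|\mu(\hat f,\mathcal D)-t|\le \mathrm{OPT}_t+\epsilon$$
for every $\mathcal D$ and every given $t$. This adapts the weak auditing of Ajarra and Basu, who require a single model and obtain $t$ from labeled samples.

**Lemma 1 (Witness Lemma).** *$\mathcal F$ is weakly auditable with mixtures if and only if both $\mathcal F$ and $1-\mathcal F$ have $\epsilon$-witness auditors for every $\epsilon$.*

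The proof is given in Appendix A.

## 4 The Complexity of Auditing

### 4.1 Auditable Classes

Let $\nu$ be a finitely supported distribution on $\mathcal Z^d$. For $\mathbf z\sim\nu$, let $\hat{\mathbf z}$ be the uniform distribution on its $d$ entries. Let $\nu_i(\cdot\mid\mathbf z_{-i})$ be the law of entry $i$ given the others, that is, the restriction of $\nu$ to an axis-parallel line. Define
$$\mathrm{gap}(\nu)=\mathbb E\,v(\hat{\mathbf z})-\frac1d\sum_{i=1}^d\mathbb E\,v\big(\nu_i(\cdot\mid\mathbf z_{-i})\big).$$
The gap is large when some model fits each tuple well, but no model fits the alternatives along a line.

**Definition 3 (Grid dimensions).** The *grid dimension* $\mathrm{GD}(\epsilon)$ is the supremum of the $d$ for which some product distribution $\nu$ on $\mathcal Z^d$ has gap greater than $\epsilon$. The *pseudo-grid dimension* $\mathrm{PGD}(\epsilon)$ allows every finitely supported $\nu$. An empty supremum is $0$.

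**Example 1.** Score binary classifiers by accuracy. A shattered set with independent uniform labels is a grid with gap $1/2$, so $\mathrm{GD}(\epsilon)\ge\mathrm{VC}$ for $\epsilon<1/2$. Statistical parity behaves differently. If the class contains the indicator of $\mathcal X_0$, then $v\equiv1$ and both dimensions vanish, whatever the VC dimension.

**Theorem 2 (Quantitative characterization).** *There is an absolute constant $C$ such that every class satisfies the following.*

*(a) Algorithm 1 is a $2\epsilon$-value auditor whenever $n>\mathrm{GD}(\epsilon)$ and $n\ge1/(4\epsilon^2)$. Conversely,*
$$\mathrm{GD}(C\epsilon)\le C\epsilon^{-3}\,n(\epsilon)\log\frac{2n(\epsilon)}{\epsilon}.$$

*(b) $\epsilon\,\mathrm{PGD}(2\epsilon)\le m(\epsilon)\le\mathrm{PGD}(\epsilon)$.*

**Corollary 3 (Qualitative characterization).** *A class has value auditors at every accuracy if and only if its grid dimension is finite at every scale. It is weakly auditable with mixtures if and only if the pseudo-grid dimensions of $\mathcal F$ and $1-\mathcal F$ are finite at every scale.*

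At constant accuracy, EPO is therefore optimal up to a logarithmic factor in samples and a constant factor in accuracy. For robust scores, the corollary supplies a complexity measure of the kind conjectured by Ajarra and Basu, under our conventions of countability, closedness and mixtures.

Part (b) is a minimax and leave-one-out argument in the tradition of one-inclusion graphs (Daniely and Shalev-Shwartz 2014; Montasser, Hanneke and Srebro 2022; Asilis et al. 2024). The proofs are given in Appendix B.

### 4.2 Auditable Classes That Cannot Be Learned

The two dimensions differ only in whether $\nu$ is a product. Our main theorem shows that one can be small while the other is infinite.

**Theorem 4 (Auditability vs. learnability).** *There is a countable input space with two protected groups, and a class $\mathcal H$ of binary classifiers of infinite VC dimension, with the following properties.*

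*(i) Under every distribution, EPO estimates $\max_{h\in\mathcal H}\mathrm{SP}(h)$ to expected error $\epsilon$ from $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples per group. With $O(\epsilon^{-3})$ samples, it estimates $\min_{h\in\mathcal H}|\mathrm{SP}(h)-t|$ simultaneously for all $t$.*

*(ii) Fix $m$, $\eta>0$, and any algorithm that outputs a member or mixture of $\mathcal H$ from $m$ samples per group. There is a distribution under which some $h\in\mathcal H$ has $\mathrm{SP}(h)=1$, while the output has expected statistical parity at most $\eta$.*

The auditor can thus determine, to any accuracy, which fairness values the updates can take, and still cannot produce an update with a prescribed value. Part (ii) also rules out weak auditing in its original form. Take the pre-audit model to be the indicator of $\mathcal X_0$. Its disparity is $1$, and its labels carry no information.

The gap does not come from forcing the output to lie in the class.

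**Theorem 5 (Prediction error).** *For every $N\ge2$ there is a class of multiclass predictors on $N$ points, with at most $2^{(4N)^{2^{N-1}}}$ labels, such that:*

*(i) its optimal error can be estimated to expected error $\epsilon$ from $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples under every distribution, with a constant independent of $N$;*

*(ii) every learner with $m$ samples, proper or improper, has expected error at least $1/2-m/N$ on some realizable distribution.*

**Idea of the proof.** Models are the cliques of a graph with no induced $4$-cycle. In such a graph, the common neighbors of two nonadjacent vertices form a clique. We use this to show that a sample cannot greatly exaggerate the mass of the heaviest clique.

To prevent learning, we need a random $N$-clique in which each vertex remains unpredictable given the others. For $N=2$, join $(a,r)$ on one side to $(b,r')$ on the other when $r+r'=ab$ in a finite field. Each endpoint hides the other's first coordinate, while a $4$-cycle forces $(a-a')(b-b')=0$. For general $N$ we iterate this relation along colored trees. The construction is in Appendix C, and the theorems are proved in Appendix D.

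### 4.3 Finite Feature Spaces

**Theorem 6 (From values to witnesses).** *For every class on a finite set $\mathcal Z$,*
$$m(3\epsilon)\le\frac{n(\epsilon)^2\ln|\mathcal Z|}{4\epsilon^2}.$$

For statistical parity on $\{0,1\}^p$, the bound is linear in $p$, although the VC dimension can be as large as $2^p$. The dependence on $p$ cannot be made subpolynomial.

**Theorem 7 (Polynomial gap).** *For every $\epsilon$ there is $c_\epsilon>0$ such that, for all large $p$, some class of randomized classifiers on $\{0,1\}^p$ has the following properties.*

*(i) EPO estimates its largest statistical parity to expected error $\epsilon$ from $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples per group.*

*(ii) For every algorithm that outputs a member or mixture from at most $c_\epsilon\,p^{4^{-1/\epsilon}}$ samples per group, there is a distribution where statistical parity $1$ is attainable but the output has expected statistical parity at most $\epsilon$.*

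The proofs are given in Appendix E.

## 5 Discussion and Future Work

Reporting the value of a strategic class and producing a model from it are different statistical problems. Grids obstruct the first, and pseudo-grids obstruct the second. A requirement that every audit include a witness can therefore turn a feasible audit into an impossible one.

Our results concern sample complexity, and our separating classes are built for the purpose. Three questions remain:

- For deterministic classifiers on $\{0,1\}^p$, the construction gives a gap of order $\log\log p$, against the upper bound of order $p$. What is the true order?
- Corollary 3 allows mixtures. What characterizes matching an intermediate target with a single model?
- Does a standard architecture exhibit a large gap?

## References

- A. Ajarra and D. Basu. Auditing fairness under model updates: Fundamental complexity and property-preserving updates. arXiv:2601.05909, 2026a.
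- A. Ajarra and D. Basu. Efficient active auditing of multi-group fairness with bias probes. arXiv:2609.40034, 2026b.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Transductive learning is compact. NeurIPS, 2024.
- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.
- E. Blais and C. Seth. Testing graph properties with the container method. FOCS, 2023.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- J. C. Butcher. An algebraic theory of integration methods. *Math. Comp.*, 1972.
- M. P. Calvo and J. M. Sanz-Serna. Canonical B-series. *Numer. Math.*, 1994.
- X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
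- A. De, E. Mossel and J. Neeman. Robust testing of low-dimensional functions. STOC, 2021.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- B. Fish and L. Reyzin. On the complexity of learning a class ratio from unlabeled data. *JAIR*, 2020.
- A. Godinot, E. Le Merrer, G. Trédan, C. Penzo and F. Taïani. Under manipulations, are some AI models harder to audit? SaTML, 2024.
- O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- A. Gyárfás, A. Hubenko and J. Solymosi. Large cliques in $C_4$-free graphs. *Combinatorica*, 2002.
- T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.*, 2003.
- M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
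- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. NeurIPS, 2022.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- G. Valiant and P. Valiant. Estimating the unseen. STOC, 2011.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- T. Yan and C. Zhang. Active fairness auditing. ICML, 2022.

## Appendix A. Proof of the Witness Lemma and Two General Tools

**Proof of Lemma 1.** The targets $t=1$ and $t=0$ give witness auditors for $\mathcal F$ and $1-\mathcal F$.

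Conversely, run the two witness auditors to obtain $f_+$ and $f_-$. Let $e_\pm\ge0$ be their distances from the maximum and minimum of $\mu$. Estimate their means on $\lceil\epsilon^{-2}\rceil$ fresh records, with absolute errors $\delta_\pm$. Output the mixture of $f_+$ and $f_-$ whose estimated mean is closest to $t$.

Every attainable value is within $e_++e_-+\delta_++\delta_-$ of the segment joining the two estimates. Hence the output has error at most $\mathrm{OPT}_t+e_++e_-+2(\delta_++\delta_-)$. The expectation of this is at most $\mathrm{OPT}_t+4\epsilon$. ∎

**Lemma 8 (Bias controls error).**
$$\mathbb E|v(\hat{\mathcal D}_n)-v(\mathcal D)|\le\mathbb E\,v(\hat{\mathcal D}_n)-v(\mathcal D)+\frac1{2\sqrt n}.$$

**Proof.** Let $f$ attain $v(\mathcal D)$. The negative part of $v(\hat{\mathcal D}_n)-v(\mathcal D)$ is at most that of the centered variable $Y=\mu(f,\hat{\mathcal D}_n)-\mu(f,\mathcal D)$. Now use $|y|=y+2y_-$ and $2\mathbb EY_-=\mathbb E|Y|\le1/(2\sqrt n)$. ∎

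By a *prior* we mean a distribution over finitely many finitely supported distributions $\mathcal D$. Given a sample $S$, let $Q_S=\mathbb E[\mathcal D\mid S]$.

**Lemma 9 (Bayesian criterion).** *Suppose that for every prior there is a sample size at most $m$ for which $\mathbb E\,v(\mathcal D)-\mathbb E\,v(Q_S)\le\epsilon$. Then $m(\epsilon)\le m$.*

**Proof.** Since $\mathcal F$ is compact, its mixtures form a compact convex set $K\subseteq[0,1]^{\mathcal Z}$. Auditors with $m$ samples form the compact convex set $K^{\mathcal Z^m}$. For finitely supported $\mathcal D$, the regret $v(\mathcal D)-\mathbb E\mu(\hat f,\mathcal D)$ is a continuous affine function of the auditor.

Against a given prior, maximizing $\mu(\cdot,Q_S)$ on the appropriate prefix of the sample has average regret at most $\epsilon$. The minimax theorem thus gives an auditor of regret at most $\epsilon$ on any finite list of finitely supported distributions. Compactness gives one auditor for all of them. Its regret is continuous in total variation, so the bound extends to every $\mathcal D$. ∎

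## Appendix B. Proofs for Auditable Classes (Theorem 2)

### B.1 Witness Auditing

Let $m=\mathrm{PGD}(\epsilon)<\infty$. Given a prior, let $\nu$ be the joint law of $m+1$ records. Jensen's inequality gives $\mathbb E v(\mathcal D)\le\mathbb E v(\hat{\mathbf z})$. By exchangeability, every line term in $\mathrm{gap}(\nu)$ equals $\mathbb E v(Q_S)$ with $|S|=m$. Hence $\mathbb Ev(\mathcal D)-\mathbb Ev(Q_S)\le\mathrm{gap}(\nu)\le\epsilon$, and Lemma 9 applies.

Conversely, take any $\nu$ on $\mathcal Z^d$, draw $\mathbf z\sim\nu$, and run an $m$-sample $\epsilon$-witness auditor on $\mathcal D=\hat{\mathbf z}$. Generate its sample and a test record from independent uniform indices. The test index $i$ occurs among the training indices with probability at most $m/d$. Otherwise the output depends only on $\mathbf z_{-i}$ and independent randomness. Therefore
$$\mathbb Ev(\hat{\mathbf z})-\epsilon\le\frac md+\frac1d\sum_i\mathbb Ev\big(\nu_i(\cdot\mid\mathbf z_{-i})\big).$$
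A gap greater than $2\epsilon$ thus forces $d<m/\epsilon$. ∎

### B.2 Value Auditing

If $n>\mathrm{GD}(\epsilon)$, the choice $\nu=\mathcal D^n$ gives $\mathbb Ev(\hat{\mathcal D}_n)-v(\mathcal D)\le\epsilon$ for finitely supported $\mathcal D$. This extends to all $\mathcal D$ by continuity, and Lemma 8 gives the upper bound.

For the converse, we adapt the moment-matching method for support size (Valiant and Valiant 2011; Wu and Yang 2019). Let $n=n(\epsilon)<\infty$ and set
$$\tau=4n+8/\epsilon,\qquad L=\lceil\log_2(\tau/\epsilon)\rceil,\qquad\theta=\frac1{12L},\qquad k_0=\frac{\tau}{\theta\epsilon}.$$
It suffices to show that every product $\nu=Q_1\times\dots\times Q_d$ with $d\ge k_0/\epsilon$ has gap $O(\epsilon)$. Put $\mathcal D=\frac1d\sum_iQ_i$ and $w=\mathbb Ev(\hat{\mathbf z})$. By convexity, $\mathrm{gap}(\nu)\le w-v(\mathcal D)$.

**Step 1: Samples from $\mathcal D$ have large value.** Sample $k$ entries of $\mathbf z$ with replacement. By Jensen's inequality, their empirical distribution has expected value at least $w$. Whenever an index $i$ repeats, replace the repeated entry by a fresh draw from $Q_i$. This changes an expected fraction at most $k/(2d)$ of the entries and produces an independent sample from $\mathcal D$. Hence
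$$\mathbb Ev(\hat{\mathcal D}_k)\ge w-\frac k{2d}.\tag{1}$$

**Step 2: Matching moments.** Let $W(x)=\prod_{j=1}^L(1-x/j^2)$ and $\Pi(x)=x(x-\epsilon)W(x)$. Give each of the $L+2$ roots $x$ of $\Pi$ the weight $c_x=-\epsilon/\Pi'(x)$. By Lagrange interpolation, $\sum_xc_xx^a=0$ for $0\le a\le L$.

We have $c_0=1$ and $c_\epsilon=-1/W(\epsilon)\le-1$. Also
$$|W'(j^2)|=\frac{(L-j)!\,(L+j)!}{2j^2\,L!^2}\ge\frac1{2j^2},$$
so $|c_{j^2}|\le4\epsilon/j^2$, and these bounds sum to at most $7\epsilon$. The positive and negative weights therefore have a common total mass in $[1,1+7\epsilon]$.

Normalize the two parts and multiply their locations by $\theta$. We obtain probability measures $\rho_+,\rho_-$ on $[0,L/12]$ with equal moments up to order $L$, satisfying
$$\rho_+(\{0\})\ge1-7\epsilon,\qquad\rho_-(\{\theta\epsilon\})\ge1-7\epsilon.$$
Both have mean at most $\theta\epsilon(1+4L)\le\epsilon$.

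**Step 3: Two random measures.** For $\rho=\rho_\pm$, draw a Poisson process of pairs $(\lambda,z)$, $\lambda>0$, with intensity $\tau\lambda^{-1}\rho(d\lambda)\mathcal D(dz)$. Put
$$M_\pm=\rho(\{0\})\,\mathcal D+\sum_{(\lambda,z)}\frac\lambda\tau\,\delta_z.$$
Its total mass $|M_\pm|$ has mean $1$ and variance at most $\epsilon/\tau\le\epsilon^2$.

Extend $v$ to finite measures by $v(M)=\max_f\int f\,dM$. Then $\mathbb Ev(M_+)\le v(\mathcal D)+7\epsilon$. The measure $M_-$ contains $K$ independent records of mass $1/k_0$ each, where $K$ is Poisson with mean in $[(1-7\epsilon)k_0,k_0]$. By (1),
$$\mathbb Ev(M_-)\ge\mathbb E\Big[\frac K{k_0}\Big(w-\frac K{2d}\Big)\Big]\ge w-8\epsilon.$$

**Step 4: The auditor cannot separate them.** Observe a Poisson process of intensity $\tau M_\pm$. By Chebyshev's inequality, it has fewer than $n$ points with probability $O(\epsilon)$. Output $0$ in that case, and otherwise run the auditor on $n$ of the points chosen at random. Given $M_\pm$, these are independent draws from $M_\pm/|M_\pm|$. The output therefore estimates $v(M_\pm)$ with expected error $O(\epsilon)$.

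Unconditionally, the observation consists of clusters of identical records, placed at independent draws from $\mathcal D$. The numbers of clusters of sizes $j=1,2,\dots$ are independent Poisson variables with means
$$\tau\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,\rho_\pm(d\lambda).$$
The total variation distance between the two observations is at most the sum over $j$ of the absolute differences of these means. Expanding $e^{-\lambda}$ and cancelling the matched moments bounds this sum by
$$\tau\sum_{a>L}\frac{(L/6)^a}{a!}\le\tau\sum_{a>L}(e/6)^a\le\tau2^{-L}\le\epsilon.$$
Thus $\mathbb Ev(M_-)-\mathbb Ev(M_+)=O(\epsilon)$. Step 3 now gives $w-v(\mathcal D)=O(\epsilon)$. ∎

Corollary 3 follows from Theorem 2 and Lemma 1.

## Appendix C. The Construction

Fix $N\ge2$ and a prime $q$.

### C.1 A Group of Functions on Trees

Consider finite trees whose nodes have colors in $[N]$. Call a tree *admissible* if each of its connected subgraphs that uses $k$ colors has at most $2^{k-1}$ nodes. Subtrees of admissible trees are admissible. Adjacent nodes have different colors, and no admissible tree has more than $2^{N-1}$ nodes.

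Let $\mathcal T_s$ be the set of rooted admissible trees with at most $s$ nodes, up to isomorphism. There are at most $4^{k-1}N^k$ rooted colored trees with $k$ nodes, so $|\mathcal T_s|\le(4N)^s$.

On functions $a,b:\mathcal T_s\to\mathbb F_q$ we use the product of Butcher (1972):
$$(ab)(T)=\sum_Rb(R)\prod_{P\in T\setminus R}a(P).\tag{2}$$
Here $R$ ranges over the subtrees of $T$ containing the root, together with $R=\emptyset$, for which $b(\emptyset)=1$. The product is over the components of $T\setminus R$, each rooted at its node nearest the root of $T$.

This product is associative, because both bracketings of $abc$ expand to the same sum over nested pairs $R'\subseteq R$. The zero function is the identity, which we write as $1$. Since $(ab)(T)$ equals $a(T)+b(T)$ plus terms involving smaller trees, inverses exist by induction.

Let $e_i$ take value $1$ on the single node of color $i$ and value $0$ elsewhere. Define
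$$G_s=\langle e_1,\dots,e_N\rangle,\qquad H_i=\langle e_j:j\ne i\rangle.$$
Then $|G_s|\le q^{(4N)^s}$. For $s'\le s$, restriction to $\mathcal T_{s'}$ is a homomorphism from $G_s$ onto $G_{s'}$, and it maps each $H_i$ onto the corresponding subgroup.

**Retractions.** Let $r_ia$ agree with $a$ on trees without color $i$ and vanish on the others. By (2), $r_i$ is a homomorphism. It kills $e_i$ and fixes the other generators, so it retracts $G_s$ onto $H_i$. The maps $r_i$ commute, and each preserves every $H_j$.

**Lemma 10 (Changing the root).** *Let $a\in G_s$. Let $\xi\zeta$ be an edge of an admissible tree $T$ with at most $s$ nodes, and let $T_\xi,T_\zeta$ be the components left by deleting it. With the root shown as a second argument,*
$$a(T,\xi)+a(T,\zeta)=a(T_\xi,\xi)\,a(T_\zeta,\zeta).$$

This is the identity satisfied by canonical B-series (Calvo and Sanz-Serna 1994).

**Proof.** It holds for the group identity. Since $G_s$ is finite, it suffices to check that right multiplication by $e_i$ preserves it.

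By (2), this multiplication changes only the values of trees whose root has color $i$. To such a value it adds the product of the values on the branches at the root. If neither $\xi$ nor $\zeta$ has color $i$, nothing changes. Suppose $\xi$ has color $i$, so that $\zeta$ does not. If $a(T_\xi,\xi)$ increases by $\pi$, then $a(T,\xi)$ increases by $\pi\,a(T_\zeta,\zeta)$. The other two values stay fixed, so the identity persists. ∎

**Lemma 11 (Non-commutation).** *Let $i\ne j$ and $\alpha,\beta\in G_{2s}$. Suppose that $\alpha\in H_i$, $r_j\alpha=1$, $\beta\in H_j$ and $r_i\beta=1$. If $\alpha\beta=\beta\alpha$, then $\alpha$ or $\beta$ is trivial in $G_s$.*

**Proof.** Suppose neither is. Let $A$ be a smallest tree on which $\alpha$ is nonzero for some root, so $|A|\le s$. By Lemma 10 and minimality, moving the root across an edge only changes the sign. Thus $\alpha$ is nonzero on $A$ for every root.

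Since $r_j\alpha=1$, the tree $A$ has a node $\zeta$ of color $j$. Since $\alpha\in H_i$, it has no node of color $i$. In the same way, choose a smallest tree $B$ for $\beta$. It has a node $\xi$ of color $i$ and no node of color $j$.

Join $A$ and $B$ by the edge $\xi\zeta$, and root the resulting tree $T$ at $\xi$. Consider a subtree that contains this edge and uses $k$ colors. Its part in $A$ misses $i$ and its part in $B$ misses $j$, so each part has at most $2^{k-2}$ nodes. Hence $T$ is admissible, and $T\in\mathcal T_{2s}$.

Now evaluate $(\alpha\beta)(T)$ by (2). The term $R=\emptyset$ vanishes because $T$ contains color $i$. Terms with $\zeta\in R$ vanish because $\beta\in H_j$. Terms with $\emptyset\ne R\subsetneq B$ vanish by minimality. Only $R=B$ remains, giving
$$(\alpha\beta)(T)=\beta(B,\xi)\,\alpha(A,\zeta)\ne0.$$
In $(\beta\alpha)(T)$, the empty term vanishes because $T$ contains color $j$. Every other $R$ contains $\xi$, so $\alpha(R)=0$. Hence $(\beta\alpha)(T)=0$, a contradiction. ∎

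### C.2 The Coset Graph

Fix $s_0\ge1$. A *vertex* is a pair $(i,gH_i)$ with $i\in[N]$ and $g\in G_{s_0}$, and we call $i$ its color. For $s\le s_0$, two vertices are *$s$-compatible* if the images of their cosets in $G_s$ intersect. This relation is reflexive and symmetric. An *$s$-clique* is a set of pairwise $s$-compatible vertices.

**Lemma 12 (Squares have diagonals).** *Let $2s\le s_0$. If cyclically consecutive vertices among $u_1,u_2,u_3,u_4$ are $2s$-compatible, then $u_1,u_3$ or $u_2,u_4$ are $s$-compatible.*

**Proof.** Work in $G_{2s}$, and let the four colors be $i,j,k,l$. If two consecutive colors agree, the corresponding cosets coincide and the claim is immediate. So assume that consecutive colors differ.

*A factorization.* For any element $w$ and colors $i',k'$, put $x=r_{i'}w$, $y=r_{k'}(x^{-1}w)$ and $w_0=x^{-1}wy^{-1}$. Since the retractions commute and are idempotent,
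$$w=xw_0y,\qquad x\in H_{i'},\quad y\in H_{k'},\quad r_{i'}w_0=r_{k'}w_0=1.\tag{3}$$
All three factors lie in every subgroup $H_{j'}$ that contains $w$.

*Normalizing the square.* Choose $g_{12}\in u_1\cap u_2$, and similarly $g_{23},g_{34},g_{41}$. Set
$$a=g_{41}^{-1}g_{12}\in H_i,\quad b=g_{12}^{-1}g_{23}\in H_j,\quad c=g_{23}^{-1}g_{34}\in H_k,\quad d=g_{34}^{-1}g_{41}\in H_l.$$
Then $abcd=1$.

Factor $b=xb_0y$ by (3) with colors $i,k$. Replace $g_{12}$ by $g_{12}x$ and $g_{23}$ by $g_{23}y^{-1}$. These points remain in their intersections, and $b$ becomes $b_0$. Treat $d$ in the same way with colors $k,i$. We may therefore assume that $r_i$ and $r_k$ kill both $b$ and $d$.

Applying $r_i$ to $abcd=1$ gives $a=(r_ic)^{-1}\in H_k$. Applying $r_k$ then gives $ac=1$. Hence $aba^{-1}=d^{-1}$.

*Finding a commuting pair.* Factor $a=x\alpha y$ by (3) with colors $l,j$, and put $\beta=yby^{-1}$. Then
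$$\alpha\in H_i,\qquad r_j\alpha=r_l\alpha=1,\qquad\beta\in H_j,\qquad r_i\beta=1.$$
The element $\gamma=\alpha\beta\alpha^{-1}$ equals $x^{-1}d^{-1}x$, so it lies in $H_l$. Hence $\gamma=r_l\gamma=r_l\beta\in H_j$. It follows that $\gamma=r_j\gamma=r_j\beta=\beta$. Thus $\alpha$ and $\beta$ commute, and Lemma 11 applies.

If $\beta$ is trivial in $G_s$, then so is $b$. In that case $g_{12}=g_{23}$ in $G_s$, and this point lies in $u_1\cap u_3$. If $\alpha$ is trivial in $G_s$, then $a=xy$ there, and $g_{41}x=g_{12}y^{-1}$ lies in $u_4\cap u_2$. ∎

Each $g\in G_{s_0}$ defines an $s_0$-clique $K_g=\{(i,gH_i):i\in[N]\}$. Let $\mathcal D_g$ be the uniform distribution on it.

**Lemma 13 (Hidden vertices).** *Suppose an algorithm receives $m$ samples from $\mathcal D_g$ and outputs a random vertex set $A$ in which vertices of the same color are $1$-compatible. Then, for some $g$,*
$$\mathbb E\,\mathcal D_g(A)\le\frac mN+\frac1q.$$

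**Proof.** Draw $g$ uniformly and condition on the sampled colors. Let $i$ be an unsampled color. Replacing $g$ by $ge_i^t$ preserves both the law of $g$ and the sample, since $e_i\in H_j$ for $j\ne i$.

Evaluation on the single node of color $i$ is a homomorphism to $\mathbb F_q$. It factors through $G_1$, vanishes on $H_i$, and sends $e_i$ to $1$. Therefore the $q$ vertices $(i,ge_i^tH_i)$, $0\le t<q$, are pairwise $1$-incompatible, and $A$ contains at most one of them.

Averaging over $t$ gives $\mathbb P[(i,gH_i)\in A]\le1/q$. At most $m$ colors are sampled, so the bound holds on average over $g$, and hence for some $g$. ∎

For $s\ge2^{N-1}$, the set $\mathcal T_s$ contains every rooted admissible tree, so $G_{2s}=G_s$. We call the resulting compatibility graph $\Gamma_{N,q}$. By Lemma 12, it has no induced $4$-cycle.

**Lemma 14.** *Every clique of $\Gamma_{N,q}$ is contained in some $K_g$.*

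**Proof.** We show by induction that pairwise intersecting cosets have a common element. After a translation, the cosets treated so far are the subgroups $H_i$, $i\in J$. Let $gH_j$ meet each of them. The element $g_0=g(r_jg)^{-1}$ lies in $gH_j$ and does not depend on the representative $g$. Choosing a representative in $H_i$ shows that $g_0\in H_i$, for every $i\in J$. ∎

## Appendix D. Proofs of the Separations

### D.1 Estimating the Heaviest Clique

We use graph containers (Kleitman and Winston 1982; Blais and Seth 2023). The fact that common neighborhoods of nonadjacent vertices are cliques, as in Gyárfás, Hubenko and Solymosi (2002), makes the containers shrink geometrically.

Consider two reflexive symmetric relations on a countable vertex set $V$, called *fine* and *coarse* compatibility. Let $\Gamma(u)$ be the set of vertices finely compatible with $u$. Assume:

> ($*$) If $u,u'$ are not coarsely compatible, then $\Gamma(u)\cap\Gamma(u')$ is a coarse clique.

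By Lemma 12, this holds for $2s$- and $s$-compatibility. It also holds when both relations are those of a graph with no induced $4$-cycle.

For $W\subseteq V$, let $\omega_{\rm f}(\mathcal D;W)$ and $\omega_{\rm c}(\mathcal D;W)$ be the largest masses of a fine and of a coarse clique inside $W$.

**Lemma 15.** *Let $\mathcal D$ be a distribution on a countable set containing $V$, let $\mathcal W$ be a finite family of subsets of $V$, and let $n\ge2$. Then*
$$\mathbb E\max_{W\in\mathcal W}\big[\omega_{\rm f}(\hat{\mathcal D}_n;W)-\omega_{\rm c}(\mathcal D;W)\big]_+=O\Big(\frac{\log n+\sqrt{\log|\mathcal W|}}{\sqrt n}\Big).$$

**Proof.** Fix $W$, and write $\omega=\omega_{\rm c}(\mathcal D;W)$ and $t=\lceil\log_2n\rceil$. For finite $U\subseteq V$, define
$$E_U=W\cap\bigcap_{u\in U}\Gamma(u),\qquad\Delta_U=\mathcal D(E_U)-\omega,$$
$$B_U=\{u\in E_U:\mathcal D(E_U\setminus\Gamma(u))<\Delta_U/2\}.$$
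The set $B_U$ is a coarse clique. Indeed, if $u,u'\in B_U$ were not coarsely compatible, then by ($*$) the set $E_U\cap\Gamma(u)\cap\Gamma(u')$ would be a coarse clique of mass greater than $\mathcal D(E_U)-\Delta_U=\omega$. Hence $\mathcal D(B_U)\le\omega$.

Let $K\subseteq W$ be a fine clique of sample points. Start with $U=\emptyset$. While $K\not\subseteq B_U$, add a point $u\in K\setminus B_U$ to $U$, for at most $t$ steps. Throughout, $K\subseteq E_U$. Each step gives
$$\Delta_{U\cup\{u\}}=\Delta_U-\mathcal D(E_U\setminus\Gamma(u))\le\Delta_U/2.$$
So $K$ lies in a set $B_U$ or $E_U$ of $\mathcal D$-mass at most $\omega+2^{-t}$, where $U$ consists of at most $t$ sample points.

Index these sets by $W$, their type, and the set $I$ of sample indices used. There are at most $M=2(n+1)^t|\mathcal W|$ of them. Conditionally on $z_I$, such a set $E$ is fixed. By Hoeffding's lemma, $\sum_{k\notin I}(\mathbf 1_{z_k\in E}-\mathcal D(E))$ is sub-Gaussian with variance proxy $n/4$.

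The expected maximum of these variables and zero is at most $\sqrt{n\ln(M+1)/2}$. The expectation in the lemma is therefore at most
$$2^{-t}+\frac tn+\sqrt{\frac{\ln(M+1)}{2n}}.\qquad∎$$

### D.2 Statistical Parity (Proof of Theorem 4)

For each $N\ge2$ choose a prime $q_N\ge N$. Let $\mathcal X_0$ be the vertex set of the disjoint union of the graphs $\Gamma_{N,q_N}$. This union has no induced $4$-cycle. Let $\mathcal X_1$ be any nonempty countable set.

Let $\mathcal H$ consist of the indicators of all cliques, extended by zero on $\mathcal X_1$. This class is closed under pointwise limits. It shatters each $K_g$, so its VC dimension is infinite. The indicator of a clique $K$ has statistical parity $\mathcal D_0(K)$.

**The largest value.** Apply Lemma 15 with $\mathcal W=\{\mathcal X_0\}$, and then Lemma 8. The expected error of EPO is $O(\log n/\sqrt n)$.

**All targets.** It suffices to bound the Hausdorff distance between the set of true clique masses and the set of empirical clique masses.

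Call a vertex *heavy* if its $\mathcal D_0$-mass exceeds $\delta=\epsilon/2$, and *light* otherwise. For each of the at most $2^{1/\delta}$ cliques $J$ of heavy vertices, let $W_J$ be the set of light vertices compatible with all of $J$. Also fix $O(1/\delta)$ cliques whose true masses form a $\delta$-net of all true clique masses.

Let $\kappa$ be the maximum of the excess in Lemma 15 over the sets $W_J$, and of the sampling errors on the sets $J$ and on the net. Then
$$\mathbb E\kappa=O\big((\log n+\delta^{-1/2})/\sqrt n\big).$$
Through the net, every true mass is within $\delta+\kappa$ of an empirical one.

Conversely, split any clique as $J\cup K'$ with $K'\subseteq W_J$. The empirical mass of $K'$ exceeds the largest true clique mass in $W_J$ by at most $\kappa$. Deleting light vertices from a heaviest clique of $W_J$ thus gives a clique $K''$ whose true mass is within $\delta+\kappa$ of the empirical mass of $K'$. The set $J\cup K''$ is a clique.

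The Hausdorff distance is therefore at most $\delta+2\kappa$. Its expectation is at most $\epsilon$ for $n=O(\epsilon^{-3})$.

**No witness.** Take $\mathcal D_0=\mathcal D_g$ in the component $\Gamma_{N,q_N}$, and let $\mathcal D_1$ be a fixed point mass. The indicator of $K_g$ has statistical parity $1$. By Lemma 13, for some $g$ the output has expected statistical parity at most $(m+1)/N$. Choose $N\ge(m+1)/\eta$. ∎

### D.3 Prediction Error (Proof of Theorem 5)

Use $\Gamma_{N,2}$. By symmetry of the colors, all the subgroups $H_i$ have the same index. Numbering their cosets identifies the vertex set with $[N]\times\mathcal Y$, where $|\mathcal Y|\le2^{(4N)^{2^{N-1}}}$.

Let the class consist of the predictors $i\mapsto gH_i$. By Lemma 14, its optimal accuracy is the mass of the heaviest clique. Lemmas 15 and 8 give (i).

The graph of an arbitrary predictor contains one vertex of each color, so Lemma 13 applies to every learner. Since each $\mathcal D_g$ is realizable, this gives (ii). ∎

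## Appendix E. Proofs for Finite Feature Spaces

### E.1 From Values to Witnesses (Proof of Theorem 6)

We use conditioning to reduce correlations, as in Raghavendra and Tan (2012). The case $|\mathcal Z|=1$ is trivial. Otherwise let $n=n(\epsilon)$ and $M=\lceil n^2\ln|\mathcal Z|/(4\epsilon^2)\rceil$.

Fix a prior, and let $z_1,z_2,\dots$ be the resulting exchangeable records. The conditional entropies $\mathsf h_j=\mathrm H(z_{j+1}\mid z_1,\dots,z_j)$ are nonincreasing and lie in $[0,\ln|\mathcal Z|]$.

For $S=(z_1,\dots,z_j)$, let $P_S$ be the conditional law of the next $n$ records. By the chain rule,
$$\mathbb E\,\mathrm{KL}(P_S\,\|\,Q_S^n)=\sum_{r=0}^{n-1}(\mathsf h_j-\mathsf h_{j+r}).$$
Summed over $j=0,\dots,M-1$, the right side telescopes to at most $n^2\ln|\mathcal Z|/2$. So for some $j<M$ it is at most $2\epsilon^2$. By Pinsker's inequality, the expected total variation distance between $P_S$ and $Q_S^n$ is then at most $\epsilon$.

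Apply the value auditor $\hat v$ to both laws:
$$\mathbb Ev(\mathcal D)\le\mathbb E\,\mathbb E_{P_S}\hat v+\epsilon\le\mathbb E\,\mathbb E_{Q_S^n}\hat v+2\epsilon\le\mathbb Ev(Q_S)+3\epsilon.$$
Lemma 9 gives $m(3\epsilon)\le M-1$. ∎

### E.2 The Polynomial Gap (Proof of Theorem 7)

Let $\ell=\lceil2/\epsilon\rceil$ and $s_0=2^{\ell-1}\le4^{1/\epsilon}$, and choose a prime $q\ge2/\epsilon$. The vertex set $V$ built from $G_{s_0}$ has at most $Nq^{(4N)^{s_0}}$ elements. For $N=\lfloor c'_\epsilon\,p^{1/s_0}\rfloor$ with $c'_\epsilon$ small enough, $V$ embeds in $\mathcal X_0=\{0\}\times\{0,1\}^{p-1}$. Let $\mathcal X_1$ be the other half of the cube.

The class consists of the randomized classifiers
$$h=\frac1\ell\sum_{k=0}^{\ell-1}\mathbf 1_{A_k},\qquad A_k\subseteq V\text{ a }2^k\text{-clique}.$$
These vanish on $\mathcal X_1$. Writing $\omega_s$ for the largest mass of an $s$-clique, the largest statistical parity is $v(\mathcal D_0)=\frac1\ell\sum_k\omega_{2^k}(\mathcal D_0)$.

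For $1\le k<\ell$, Lemmas 12 and 15 give
$$\mathbb E\,\omega_{2^k}(\hat{\mathcal D}_n)\le\omega_{2^{k-1}}(\mathcal D_0)+O(\log n/\sqrt n).$$
Bounding the term $k=0$ by $1$ and averaging, we obtain
$$\mathbb Ev(\hat{\mathcal D}_n)\le v(\mathcal D_0)+\frac1\ell+O(\log n/\sqrt n).$$
Since $1/\ell\le\epsilon/2$, Lemma 8 proves (i).

For (ii), take $\mathcal D_0=\mathcal D_g$ and let $\mathcal D_1$ be a fixed point mass. Choosing every $A_k=K_g$ gives statistical parity $1$. Any member or mixture of the class is a mixture of indicators of $1$-cliques. By Lemma 13, for some $g$ the output has expected statistical parity at most $m/N+1/q$. This is at most $\epsilon$ whenever $m\le\epsilon N/2$. ∎
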